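# Prescribing the number of branchings of the simplicial algorithm with ω-$k$sections

Claude

*Autonomous unpublished manuscript*

**Abstract**

The ω-$k$section rule of Kuno and Ishihama connects ω-bisection with ω-subdivision. We ask whether the number of branchings under one value of $k$ restricts the number under another. For each $r\ge2$, we show that the numbers for $k=2,\dots,r$, and a common number for all $k>r$, can be prescribed independently, up to an additive constant depending only on $r$. This is done by choosing the polytope and the initial simplex in the fixed dimension $r(r+7)/2$. If the dimension $n$ may grow while $r$ stays fixed, any subset of these $r$ choices can be made exponentially slow with at most $3n$ constraints, while the others need a bounded number of branchings. The objective is the squared Euclidean norm, and the relative tolerance may be any number in $[0,1]$.

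**Key words:** Global optimization, convex maximization, simplicial algorithm, ω-$k$section, size of branch-and-bound trees.

## 1 Introduction

The simplicial algorithm of Horst [5] maximizes a convex function over a polytope by partitioning an enclosing simplex and solving a linear program on each piece. Under the *ω-subdivision* rule, a piece is split at the solution of its linear program into as many as $n+1$ children. Locatelli-Raber [9] established convergence under this rule. Kuno-Buckland [6] gave another proof and introduced *ω-bisection*, which creates two children. Kuno-Ishihama [7, 8] joined the two rules by *ω-$k$section*, which creates at most $k$ children, and proved its convergence for strictly convex objectives.

One might expect the cost of an intermediate $k$ to lie between those of the two ends. Table 1 of [7] hints otherwise: in each of its three groups with 40% nonlinear variables, $k=4$ takes more branchings on average than $k=2$, $k=3$ and ω-subdivision. This raises the question of which functions of $k$ can occur as the number of branchings on a single instance.

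We show that every function that is constant for $k>r$ occurs in dimension $r(r+7)/2$, up to an additive error depending only on $r$ (Theorem 5.1). In growing dimension, the gap between any chosen subset of these $r$ rules and the remaining ones can be exponential (Theorem 5.2). For example, there are instances in $\mathbb R^6$ on which ω-bisection branches three times, ω-subdivision four times, and ω-trisection as often as we please. These are worst-case results, and the initial simplex is part of the instance.

The comparisons of branching counts in [7, 8] are numerical, and we know of no earlier theorem of this kind. The effect of the number of children was studied for interval methods by Csallner-Csendes-Markót [2]. The closest results in spirit concern integer programming. Balcan et al. [1] showed that the tree size can jump from constant to exponential as the weight between two branching scores varies; like them, we hide a hard subproblem behind an easy certificate. Shah-Dey-Molinaro [10] showed that tightening a relaxation can enlarge the tree exponentially. The form of our question is borrowed from the theorem of Greenbaum-Pták-Strakoš [4] on convergence curves of GMRES.

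Section 2 recalls the algorithm. Section 3 reduces its analysis to a process on cones, by sending some vertices to infinity. In Section 4, we build cones on which this process is slow for only one of the $r$ choices of $k$. Section 5 combines them.

## 2 Simplicial algorithm with ω-$k$sections

An *instance* consists of a polytope $D\subset\mathbb R^n$, an interior point $\mathbf o$ of $D$, and an $n$-simplex $\Delta^1\supset D$, all rational. The problem is

$$\left|\begin{array}{ll}\text{maximize}&f(\mathbf x)=\|\mathbf x\|^2\\ \text{subject to}&\mathbf x\in D.\end{array}\right.\tag{1}$$

After translating $\mathbf o$ to the origin, it satisfies the assumptions (A1)–(A3) of [7].

Put $D(\tau)=\mathbf o+(1+\tau)(D-\mathbf o)$. For a simplex $\Delta$ with vertices $\mathbf v_j$, let $g$ be the affine function agreeing with $f$ at the vertices. The bound $\alpha(\Delta)$ is the optimal value of

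$$\left|\begin{array}{ll}\text{maximize}&g(\mathbf x)-M\tau\\ \text{subject to}&\mathbf x\in D(\tau)\cap\Delta,\quad\tau\ge0.\end{array}\right.\tag{2}$$

Let $\boldsymbol\omega=\sum_j\lambda_j\mathbf v_j$ be the $\mathbf x$-part of an optimal solution, in barycentric coordinates. If $\alpha(\Delta)<0$, then $\Delta$ misses $D$ and is discarded. Otherwise, the incumbent value $\beta$ is updated with $f(\boldsymbol\omega)$.

The algorithm selects an unsubdivided simplex with the largest bound, and stops if this bound is at most $(1+\varepsilon)\beta$. Otherwise it branches as follows. Let $J=\{j\mid\lambda_j>0\}$ be the *support* of $\boldsymbol\omega$. For $K\subset J$ with $|K|=\min\{k,|J|\}$, put

$$\mathbf u_K=\frac{\sum_{j\in K}\lambda_j\mathbf v_j}{\sum_{j\in K}\lambda_j},\qquad\rho_K=\min_{j\in K}\|\mathbf v_j-\mathbf u_K\|.$$

A set $K$ maximizing $\rho_K$ is chosen, and for each $j\in K$ a child is formed by replacing $\mathbf v_j$ with $\mathbf u_K$. For $k\ge n+1$, this is ω-subdivision.

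Let $T_k$ denote the total number of branchings, possibly infinite. **Every assertion about $T_k$ below holds for all $\varepsilon\in[0,1]$, all $M\ge1$, and all ways of breaking ties.** In [7], the penalty satisfies $M>F/\sigma$, where $F=\max_{\Delta^1}f$ and $\sigma$ is the feasibility tolerance. Our instances have $F\ge1$, so every $\sigma\in(0,1]$ is covered.

## 3 Simplices with vertices at infinity

Divide the coordinate indices of $\mathbb R^{n-1}$ into *horizontal* and *vertical* ones, and fix an order on the vertical ones. Let $\mathbf e_j$ be the unit vectors, and let $\pi(\mathbf x)$ be the sum of the horizontal coordinates. Let $C\subset\mathbb R^{n-1}_+$ be a rational polyhedral cone with $\pi>0$ on $C\setminus\{\mathbf 0\}$.

A *cell* is a cone $\Sigma\subset\mathbb R^{n-1}_+$ with $n-1$ linearly independent generators. Each generator is either a vertical unit vector or a vector with $\pi=1$; the latter are called *finite*. For a vertical index $b$, let the linear function $h_b(\mathbf x)$ be the coefficient of $\mathbf e_b$ when $\mathbf x$ is expanded in the generators. If $\mathbf e_b$ is not a generator, put $h_b=0$.

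**Definition 3.1.** A vertical index $b$ is *live* in $\Sigma$ if $h_b$ is positive somewhere on $C\cap\Sigma$. A cell with no live index is *dead*. A cell whose first live index is $b$ is *regular* if $h_b$ has a unique maximizer on the polytope

$$P=\{\mathbf x\in C\cap\Sigma\mid\pi(\mathbf x)=1\},$$

and the support of this maximizer contains no vertical generator other than $\mathbf e_b$.

A regular cell is *cut* by applying ω-$k$section to this maximizer $\sum_j\lambda_j\mathbf v_j$, with two changes:

- $\mathbf u_K$ is the multiple of $\sum_{j\in K}\lambda_j\mathbf v_j$ with $\pi=1$;
- the minimum defining $\rho_K$ is taken over the finite generators in $K$.

The *$k$-process* on $C$ starts from the orthant and cuts regular cells repeatedly.

Let $\mathbf x=\sum_j\xi_j\mathbf v_j$. In the child replacing $\mathbf v_i$, the coefficient of $\mathbf v_j$ becomes $\xi_j-\lambda_j\xi_i/\lambda_i$ for $j\in K\setminus\{i\}$, and stays $\xi_j$ for $j\notin K$. This gives three facts.

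- **(F1)** A point $\mathbf x\in\Sigma$ lies in that child if and only if $i$ minimizes the ratio $\xi_j/\lambda_j$ over $K$.
- **(F2)** If $\mathbf e_b$ is in $K$ and attains the minimum ratio for every $\mathbf x\in C\cap\Sigma$, then $b$ is live in no child.
- **(F3)** If $\mathbf e_b$ is not in $K$, then $h_b$ is unchanged. In any case, an index that is not live never becomes live again.

The next lemma transfers the process to the actual algorithm.

**Lemma 3.1.** *Let $C=\{\mathbf x\ge\mathbf 0\mid\mathbf B\mathbf x\le\mathbf 0\}$, where $\mathbf B$ is rational with $m$ rows. Let $\mathscr F$ be a finite family of dead or regular cells. There are an instance in $\mathbb R^n$ with $m+n+1$ constraints and a map $\Sigma\mapsto\Delta(\Sigma)$ from cells to simplices, sending the orthant to $\Delta^1$, with the following property. Whenever the algorithm, with any $k$, generates $\Delta(\Sigma)$ for some $\Sigma\in\mathscr F$:*

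*(i) if $\Sigma$ is dead, then $\Delta(\Sigma)$ is never subdivided;*

*(ii) if $\Sigma$ is regular, then the algorithm cannot stop before subdividing $\Delta(\Sigma)$, and the children correspond to those of a cut of $\Sigma$ in the $k$-process.*

*Proof.* Choose a rational $R\ge1$ exceeding the norms of all finite generators in $\mathscr F$ and of all points of $C$ with $\pi=1$. Let $b_1,\dots,b_\ell$ be the vertical indices in order. Add a coordinate $x_0$, and for a small rational $t>0$ put

$$t_i=t^{\ell+1-i},\qquad\pi_t(\mathbf x)=x_0/R+\pi(\mathbf x)+\sum_it_ix_{b_i}.$$

Let $\Delta(\Sigma)$ have the vertices $\mathbf 0$, $R\mathbf e_0$, and $\mathbf v/\pi_t(\mathbf v)$ for the generators $\mathbf v$ of $\Sigma$. We first use the feasible set

$$D_0=\{\mathbf x\in\mathbb R_+\times C\mid\pi_t(\mathbf x)\le1\},$$

and denote by $\alpha_0$ the maximum of $g$ on $D_0\cap\Delta(\Sigma)$. This intersection is the convex hull of $\mathbf 0$, $R\mathbf e_0$ and the points $\mathbf x/\pi_t(\mathbf x)$ for the vertices $\mathbf x$ of $P$.

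The function $g$ is linear, and $g(\mathbf v)=\|\mathbf v\|^2/\pi_t(\mathbf v)$ for each generator. The coefficients of the finite generators sum to one on $P$. Hence

$$0\le g(\mathbf x)-\sum_ih_{b_i}(\mathbf x)/t_i<R^2,\qquad\mathbf x\in P.$$

If $\Sigma$ is dead, the unique maximizer of $g$ is therefore $R\mathbf e_0$, and $\alpha_0=R^2$.

Suppose $\Sigma$ is regular, with first live index $b_i$ and maximizer $\boldsymbol\omega\in P$. As $t\to0$, we have $t_ig(\mathbf x)/\pi_t(\mathbf x)\to h_{b_i}(\mathbf x)$ at every vertex of $P$. For small $t$, the unique maximizer of $g$ is thus $\boldsymbol\omega/\pi_t(\boldsymbol\omega)$, and $\alpha_0>2(R^2+1)$. It has the same support as $\boldsymbol\omega$, and its candidate subdivision points are $\mathbf u_K/\pi_t(\mathbf u_K)$. Their distances from the vertical vertices tend to infinity, while their distances from the finite ones tend to those used in the process. For small $t$, every $K$ that the algorithm may choose is therefore allowed in the process. Fix one $t$ that works for all of $\mathscr F$ and all $k$.

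It remains to give $D_0$ an interior and to account for the penalty. For a rational $\delta>0$, define

$$D=\{\mathbf x\ge\mathbf 0\mid\pi_t(\mathbf x)\le1,\ \ \mathbf B\mathbf x\le\delta(1-\pi_t(\mathbf x))\mathbf 1\},$$

where $\mathbf B$ ignores $x_0$. Then $D_0\subset D\subset\Delta^1$. Let $\mathbf o$ be a positive rational vector so small that it is interior to $D$ and $\|\mathbf B\mathbf o\|_\infty\le\delta$. Each of the last $m$ constraints has slack at most $2\delta$ at $\mathbf o$, so

$$\mathbf B\mathbf x\le\delta(1-\pi_t(\mathbf x)+2\tau)\mathbf 1,\qquad\mathbf x\in D(\tau).\tag{3}$$

By Farkas' lemma, each $\Sigma\in\mathscr F$ has a row vector $\boldsymbol\mu\ge\mathbf 0$, independent of $\delta$, such that $g(\mathbf x)\le\alpha_0\pi_t(\mathbf x)+\boldsymbol\mu\mathbf B\mathbf x$ on $\mathbb R_+\times\Sigma$. Take $\delta$ so small that $2\delta\|\boldsymbol\mu\|_1<1$ for all these vectors. By (3), every feasible solution of (2) on $\Delta(\Sigma)$ satisfies

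$$g(\mathbf x)-M\tau\le\alpha_0-(\alpha_0-\delta\|\boldsymbol\mu\|_1)(1-\pi_t(\mathbf x))-(M-2\delta\|\boldsymbol\mu\|_1)\tau.$$

The value $\alpha_0$ is attained, and $\alpha_0,M\ge1$. An optimal solution must therefore have $\tau=0$ and $\pi_t(\mathbf x)=1$, so it lies in $D_0$. Thus (2) has exactly the solution found above.

Finally, any solution of (2) used to update $\beta$, on any simplex, has $\tau\le F/M\le F$. By (3), it lies in $\{\mathbf x\in\Delta^1\mid\mathbf B\mathbf x\le\delta(1+2F)\mathbf 1\}$. As $\delta\to0$, these compact sets decrease to $D_0$, on which $f\le R^2$. For small $\delta$, we therefore have $\beta\le R^2+1$ throughout the run. The bound of a regular cell then always exceeds $(1+\varepsilon)\beta$, which proves (ii). A dead cell has bound $R^2$, and its own solution makes $\beta\ge R^2$, which proves (i). ∎

Cones can be combined without disturbing each other.

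**Lemma 3.2.** *Let $C$ be a Cartesian product of cones as above, with the vertical indices ordered factor by factor. Let $\Sigma$ be a product of cells. Then $\Sigma$ is dead if all its factors are dead. If its first non-dead factor is regular, then $\Sigma$ is regular, and cutting $\Sigma$ amounts to cutting that factor.*

*Proof.* The set $C\cap\Sigma$ is a product, so an index is live in $\Sigma$ exactly when it is live in its own factor. For the first live index $b$, the function $h_b$ depends only on that factor and has a positive maximum on $P$. By homogeneity, a maximizer has $\pi=0$, and hence vanishes, in every other factor. Its support and the values $\rho_K$ are therefore those computed within the factor. ∎

## 4 Cones that single out one value of $k$

Fix $r\ge2$, and put $\bar k=\min\{k,r+1\}$ and $\gamma=1/(4r)$. Each cone in this section has a set $L=\{p\}\cup W$ of horizontal indices, with $p\notin W$, and a vertical index $b$. For rational $\theta,\eta\in(0,1]$, put

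$$\mathbf a=(1+\theta)\mathbf e_p+\sum_{j\in W}\mathbf e_j,\qquad\mathbf w=\mathbf a+\eta\mathbf e_b.$$

**Lemma 4.1.** *Suppose the maximizer in the orthant is $\mathbf w/\pi(\mathbf w)$, and $2\le k\le|L|$.*

*(i) If $\eta^2>1-1/k$, then the first cut uses $K=\{b\}\cup S$ for some $S\subset W$.*

*(ii) If $k=|L|$, $\eta^2<1-1/k$, and $\theta$ is small enough, then it uses $K=L$.*

*Proof.* For $S\subset L$ with $|S|=i\ge1$, direct calculation gives

$$\rho^2_{\{b\}\cup S}=\begin{cases}(i(i-1)+\eta^2)/i^2,&p\notin S,\\ (i(i-1)+\eta^2)/(i+\theta)^2,&p\in S.\end{cases}$$

In the second case, the nearest generator is $\mathbf e_p$. The same formulas with $\eta=0$ give $\rho_S^2$. Both assertions now follow from

$$\frac{(k-1)(k-2)+\eta^2}{(k-1)^2}-\frac{k(k-1)}{k^2}=\frac{\eta^2-(1-1/k)}{(k-1)^2}.\qquad∎$$

We now define a *trap* for each $\kappa\in\{2,\dots,r+1\}$.

**Trap $\kappa\le r$.** The horizontal index set is $L$, with $|L|=\kappa$. The vertical indices are $b,c$, in this order. Choose $\eta$ with

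$$1-1/(\kappa-1)<\eta^2<1-1/\kappa,$$

and $\theta$ small enough for Lemma 4.1(ii). Put

$$\mathbf y=\mathbf a/\pi(\mathbf a),\qquad\mathbf z=\mathbf s=\mathbf e_p+\mathbf e_c.$$

**Trap $r+1$.** The horizontal index set consists of $L$, with $|L|=r$, and one more index $q$. There is one vertical index $b=c$. Put $\theta=\eta=1$ and

$$\mathbf y=\mathbf s=\frac1{r-1}\Bigl(\sum_{j\in W}\mathbf e_j+\frac14\mathbf e_b\Bigr),\qquad\mathbf z=\mathbf e_q.$$

Either kind of trap may be given *extra* horizontal coordinates. A *load* is a finite, possibly empty, set $Z$ of rational vectors

$$\varphi\mathbf y+\psi\mathbf z+\chi\mathbf e_c+\mathbf x',\qquad\psi\ge0,\quad0<\chi\le\gamma\min\{\varphi,\ \psi+\pi(\mathbf x')\},\tag{4}$$

where $\mathbf x'\ge\mathbf 0$ is supported on the extra coordinates. The cone of the loaded trap is

$$C=\operatorname{cone}(\{\mathbf w,\mathbf s\}\cup Z).$$

We write its points as $\mathbf x=\zeta\mathbf w+\tilde{\mathbf x}$, with $\zeta\ge0$ and $\tilde{\mathbf x}\in\operatorname{cone}(\{\mathbf s\}\cup Z)$.

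**Definition 4.1.** A cell is *exposed* if $\mathbf e_c$ is its only vertical generator, and its generators include $\mathbf y$, $\mathbf z$, $\mathbf w/\pi(\mathbf w)$ and all the extra unit vectors.

The idea for $\kappa\le r$ is that one cut at $\mathbf s$ disposes of the whole load, provided the face spanned by $L$ has not been split. Only $k=\kappa$ splits it.

**Lemma 4.2.** *Consider the $k$-process on trap $\kappa\le r$ with any load.*

*(i) If $k<\kappa$, it ends after $k+1$ cuts with $2k$ dead cells. If $k>\kappa$, it ends after $\kappa+1$ cuts with $2\kappa+1$ dead cells.*

*(ii) If $k=\kappa$, it reaches $\kappa-1$ exposed cells. If moreover $\psi>0$ for every vector of the load, then the process, apart from the exposed cells and their descendants, has exactly $3\kappa-1$ cuts and $3\kappa-1$ leaves, all dead.*

*Proof.* By (4) and $\gamma<1/\kappa\le y_p$, the following hold:

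- $\tilde x_b=0$ and $\tilde x_c\le\tilde x_p$, and $\tilde x_p=0$ only if $\tilde{\mathbf x}=\mathbf 0$;
- the coordinates $\tilde x_j$, $j\in W$, are equal, and vanish only if $\tilde{\mathbf x}$ is a multiple of $\mathbf s$;
- on $C\cap\{\pi=1\}$, the unique maximizers of $x_b$ and $x_c$ are $\mathbf w/\pi(\mathbf w)$ and $\mathbf s$, respectively.

(i) If $k<\kappa$, Lemma 4.1(i) gives $K=\{b\}\cup S$ with $S\subset W$. If $k>\kappa$, then $K=L\cup\{b\}$. In both cases, the minimum of $x_j/w_j$ over $K$ equals $\zeta$ and is attained at $b$. By (F2) and (F3), $b$ is live in no child, and $h_c=x_c$.

A child replacing $\mathbf e_p$ exists only if $k>\kappa$. Its points in $C$ have $\tilde x_p=0$ by (F1), so it is dead. Every other child contains $\mathbf s$ and is cut there, with support $\{p,c\}$. In such a child, the coefficient of $\mathbf e_p$ for a point of $C$ is $x_p$ or $\tilde x_p$, and hence at least $x_c$. By (F2), both resulting cells are dead. There are $k$ such children if $k<\kappa$, and $\kappa$ if $k>\kappa$, which gives the counts.

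(ii) By Lemma 4.1(ii), the first cut is at $\mathbf y$. Let $\Sigma_j$ be the child replacing $\mathbf e_j$, $j\in L$. It contains $\mathbf w=\pi(\mathbf a)\mathbf y+\eta\mathbf e_b$ and still has $h_b=x_b$. It is therefore cut at $\mathbf w/\pi(\mathbf w)$ into $\Sigma_j'$, replacing $\mathbf e_b$, and $\Sigma_j''$, replacing $\mathbf y$. Up to a common positive factor, the ratios in (F1) are $\zeta$ for $\mathbf e_b$ and $\zeta+\tilde x_j/a_j$ for $\mathbf y$. Hence $b$ is live in neither cell.

For $j\in W$, both cells contain $\mathbf s$, have $h_c=x_c$, and are cut at $\mathbf s$ with support $\{p,c\}$. The child of $\Sigma_j'$ replacing $\mathbf e_p$ is exposed. Its other child has no vertical generator and is dead. The points of $C\cap\Sigma_j''$ have $\tilde x_j=0$, so they lie in $\operatorname{cone}\{\mathbf w,\mathbf s\}$. Both children of $\Sigma_j''$ are therefore dead.

If $\psi>0$ throughout the load, then $\tilde x_p/a_p>\tilde x_j$ for $j\in W$ unless $\tilde{\mathbf x}=\mathbf 0$. Thus $C\cap\Sigma_p$ is the ray through $\mathbf w$, and $\Sigma_p',\Sigma_p''$ are dead. In total there are $1+\kappa+2(\kappa-1)$ cuts and $2+3(\kappa-1)$ dead cells. ∎

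**Lemma 4.3.** *Consider the $k$-process on trap $r+1$ with any load. If $k\le r$, it ends after one cut with $k$ dead cells. If $k>r$, its first two cuts leave $r+1$ dead cells and $r-1$ exposed cells.*

*Proof.* The ratio $x_b/\pi(\mathbf x)$ equals $1/(r+1)$ at $\mathbf w$, and takes the smaller value $s_b=1/(4r-4)$ at $\mathbf s$. By (4) and $\gamma<s_b$, it is smaller still on $Z$. The maximizer in the orthant is thus $\mathbf w/\pi(\mathbf w)$. Also, $\tilde x_p=0$, and $x_b\le x_j$ on $C$ for every $j\in W$.

If $k\le r$, Lemma 4.1(i) gives $K=\{b\}\cup S$ with $S\subset W$, and all children are dead by (F2).

If $k>r$, then $K=L\cup\{b\}$. The child replacing $\mathbf e_b$ is dead. So is the child replacing $\mathbf e_j$ for $j\in W$, since there $h_b=x_b-x_j\le0$ on $C$. The child replacing $\mathbf e_p$ contains $C$ and has $h_b=\tilde x_b$. Its unique maximizer is $\mathbf s$, whose support $W\cup\{b\}$ has $r<k$ elements. The cut at $\mathbf s$ yields one dead cell and $r-1$ exposed cells. ∎

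We use two loads. The first makes the process imitate the planar convex hull algorithm of Eddy [3]. Let $X_N$ consist of the first $N$ terms of $\frac12,\frac14,\frac34,\frac18,\frac38,\dots$, and put

$$\mathbf x(\xi)=(1-\xi)\mathbf y+\xi\mathbf z+\gamma\xi(1-\xi)\mathbf e_c.$$

The *polygonal load of size $N$* is $\{\mathbf x(\xi)\mid\xi\in X_N\}$. It satisfies (4) with $\psi>0$ and needs no extra coordinate.

**Lemma 4.4.** *Let trap $\bar k$ carry the polygonal load of size $N$. From an exposed cell, the $k$-process ends after $N$ cuts with $2N+1$ dead cells if $k\ge3$, and after $3N$ cuts with $3N+1$ dead cells if $k=2$.*

*Proof.* For a dyadic interval $[\xi_0,\xi_1]\subset[0,1]$, let $E(\xi_0,\xi_1)$ be the exposed cell with $\mathbf y,\mathbf z$ replaced by $\mathbf x(\xi_0),\mathbf x(\xi_1)$. We start from $E(0,1)$. In $E(\xi_0,\xi_1)$,

$$h_c(\mathbf w)=0,\qquad h_c(\mathbf x(\xi))=\gamma(\xi-\xi_0)(\xi_1-\xi).$$

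Since $\mathbf s$ is $\mathbf x(0)$ or $\mathbf x(1)$, the cell is dead if $X_N$ misses $(\xi_0,\xi_1)$. Otherwise $X_N$ contains the midpoint $\bar\xi$, which has the smallest denominator among the dyadic points of that open interval. The unique maximizer is then

$$\mathbf x(\bar\xi)=\tfrac12\mathbf x(\xi_0)+\tfrac12\mathbf x(\xi_1)+\tfrac14\gamma(\xi_1-\xi_0)^2\mathbf e_c.$$

If $k\ge3$, one cut gives $E(\xi_0,\bar\xi)$, $E(\bar\xi,\xi_1)$ and a dead cell.

If $k=2$, we are in trap 2, where the horizontal part of $\mathbf y-\mathbf z$ has norm $\sqrt2/(2+\theta)>\gamma$. The pair of finite generators therefore has $\rho_K>\gamma(\xi_1-\xi_0)/2$. The other two pairs have $\rho_K=\gamma(\xi_1-\xi_0)^2/2$, so the finite pair is chosen. In both children, $\mathbf x(\bar\xi)$ remains the unique maximizer, now with a support of size two. Cutting both gives $E(\xi_0,\bar\xi)$, $E(\bar\xi,\xi_1)$ and two dead cells.

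Each element of $X_N$ occurs exactly once as a midpoint, and the counts follow. ∎

The second load uses $2d$ extra coordinates, with unit vectors $\mathbf e_i',\mathbf e_i''$. The *doubling load of size $d$* consists of

$$\mathbf x^i=\mathbf y+\chi\mathbf e_c+(i+2)(\mathbf e_i'+\mathbf e_i''),\qquad i=1,\dots,d,$$

where $\chi=\gamma/(2d+5)$. It also satisfies (4).

**Lemma 4.5.** *Let a trap carry the doubling load of size $d$. From an exposed cell, the $k$-process makes at least $2^d-1$ cuts for every $k\ge2$.*

*Proof.* Say that a cell is *at stage $i$* if:

- $\mathbf e_c$ is its only vertical generator;
- its generators include $\mathbf y$, $\mathbf z$, $\mathbf w/\pi(\mathbf w)$, and $\mathbf e_l',\mathbf e_l''$ for all $l\ge i$;
- each $\mathbf x^l$ with $l<i$ is a nonnegative combination of $\mathbf y$ and a generator created at stage $l$.

An exposed cell is at stage 1. It suffices to show that a cell at stage $i\le d$ has two children, each of which is at stage $i+1$ or has a descendant at that stage.

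At stage $i$, the function $h_c$ equals $\chi$ at $\mathbf x^i,\dots,\mathbf x^d$ and vanishes at the other generators of $C$. Since $\pi(\mathbf x^l)=2l+5$, the unique maximizer is $\mathbf x^i/(2i+5)$. Its support consists of $\mathbf y,\mathbf e_c,\mathbf e_i',\mathbf e_i''$. There are three kinds of sets $K$.

- If $K$ contains both $\mathbf e_i'$ and $\mathbf e_i''$, the corresponding coordinates of $\mathbf u_K$ are equal and lie in $[3/7,1/2]$. Hence $\rho_K>1/2$.
- If it contains just one, say $\mathbf e_i'$, then $\|\mathbf y-\mathbf e_i'\|<3/2$ gives $\rho_K\le\|\mathbf u_K-\mathbf e_i'\|\le3/8+\chi/3<1/2$.
- If it contains neither, then $\rho_K=\chi<1/2$.

Thus $K$ contains both. Consider either child replacing $\mathbf e_i'$ or $\mathbf e_i''$, and write $\mathbf u=\mathbf u_K$. If $K$ contains $\mathbf e_c$, this child is at stage $i+1$. Otherwise, by (F3), the maximizer is unchanged. Its support is now $\{\mathbf u,\mathbf e_c\}$ or, when $k=2$, $\{\mathbf u,\mathbf y,\mathbf e_c\}$.

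In the former case, we cut once more, and the child replacing $\mathbf u$ is at stage $i+1$. In the latter case, the pair $\{\mathbf u,\mathbf y\}$ has

$$\rho_K=\frac{\|\mathbf u-\mathbf y\|}{2i+5}\ge\frac1{\sqrt2\,(2d+5)}>\chi,$$

while the other pairs have $\rho_K\le\chi$. That pair is chosen, and the child replacing $\mathbf u$ falls under the former case. ∎

## 5 Number of branchings as a function of $k$

Recall that $\bar k=\min\{k,r+1\}$, and put $c_r=r(4r)^r$. In both theorems, ω-subdivision is among the rules with $\bar k=r+1$.

**Theorem 5.1.** *Let $r\ge2$, and let $N_2,\dots,N_{r+1}$ be any nonnegative integers. There is an instance of (1) in dimension $n=r(r+7)/2$, with at most $3n+\sum_\kappa N_\kappa$ constraints, such that*

$$|T_k-N_{\bar k}|\le c_r,\qquad\forall k\ge2.$$

*Proof.* Give trap $\kappa$ a polygonal load of size $m_\kappa\le N_\kappa$, to be chosen below. Let $C$ be the product of the traps $2,\dots,r+1$. By Lemmas 4.2–4.4, the $k$-process on trap $\kappa$ meets only regular or dead cells. It makes a finite number $I_{\kappa k}$ of cuts and has $L_{\kappa k}$ leaves, and neither number depends on ties.

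By Lemma 3.2, the process on $C$ runs through each trap in turn at every leaf left by the preceding ones. Only finitely many cells can occur, over all $k$ and all ways of breaking ties. Applying Lemma 3.1 to this family gives an instance with

$$T_k=\sum_{\kappa=2}^{r+1}I_{\kappa k}\prod_{2\le\kappa'<\kappa}L_{\kappa'k}.\tag{5}$$

The numbers $I_{\kappa k}$ and $L_{\kappa k}$ depend on $k$ only through $\bar k$. For $\kappa\ne\bar k$, they do not depend on the loads. For $\kappa=\bar k$, they are affine in $m_{\bar k}$ with positive slopes. All constant terms and slopes are nonnegative integers not exceeding $4r$.

Each of the $r$ terms of (5) has at most $r$ factors, and at most one of these depends on $m_{\bar k}$. Consequently,

$$T_k=A_{\bar k}m_{\bar k}+B_{\bar k},\qquad1\le A_{\bar k}\le c_r,\quad0\le B_{\bar k}\le c_r,$$

where $A_{\bar k}$ and $B_{\bar k}$ are independent of the loads. The choice $m_\kappa=\lfloor N_\kappa/A_\kappa\rfloor$ gives the asserted inequality.

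The dimension is

$$n=\sum_{\kappa=2}^r(\kappa+2)+(r+2)+1=r(r+7)/2.$$

The cone of trap $\kappa$ is the direct sum of a ray and a cone over a polygon, segment or point with $m_\kappa+1$ vertices. Counting an equation as two inequalities, it is described by at most $m_\kappa$ inequalities plus two per coordinate. Lemma 3.1 adds $n+1$ constraints, so the total is at most $3n+\sum_\kappa m_\kappa$. ∎

**Theorem 5.2.** *Let $r\ge2$, $d\ge1$ and $S\subset\{2,\dots,r+1\}$. There is an instance of (1) in dimension $n=r(r+7)/2+2d|S|$, with at most $3n$ constraints, such that for every $k\ge2$,*

$$T_k\ge2^d\quad\text{if }\bar k\in S,\qquad\qquad T_k\le c_r\quad\text{if }\bar k\notin S.$$

*Proof.* Give trap $\kappa$ the doubling load of size $d$ if $\kappa\in S$, and the empty load otherwise. Let $C$ be the product. Its generators are linearly independent, so it is described by at most $2(n-1)$ inequalities.

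If $\bar k\notin S$, Lemmas 4.2–4.4 show that the $k$-process has the same counts as when all loads are empty. It thus ends after $B_{\bar k}\le c_r$ cuts with only dead cells.

If $\bar k\in S$, the process finishes the traps preceding $\bar k$. At any resulting leaf, it reaches an exposed cell of trap $\bar k$ after at least one cut. Lemma 4.5 then supplies $2^d-1$ further cuts of regular cells.

The cells used in these arguments have bounded depth, so they form a finite family over all $k$ and all ties. Apply Lemma 3.1 to this family. ∎

Trap 3 alone already separates ω-trisection from all the other rules.

**Corollary 5.3.** *For every integer $N\ge0$, there is an instance in $\mathbb R^6$ with*

$$T_2=3,\qquad T_3=2N+8,\qquad T_k=4\quad(k\ge4).$$

*For every $d\ge1$, there is an instance in dimension $n=2d+6$, with at most $3n$ constraints, on which $T_2=3$, $T_3\ge2^d$, and $T_k=4$ for $k\ge4$.*

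*Proof.* Take $r=3$, and give trap 3 the polygonal or the doubling load. Apply Lemma 3.1 to this single cone as above. The counts are those of Lemmas 4.2, 4.4 and 4.5. ∎

The proof of Lemma 3.1 shows that regular cells are never pruned and that dead cells are pruned by their own solutions. The results therefore remain valid if the optimal value is supplied in advance, or if (2) is replaced by the classical relaxation with $\tau=0$. The differences between the values of $k$ come from the subdivision rule alone.

The construction uses very elongated initial simplices, and it says nothing about typical instances. It also controls only about $\sqrt{2n}$ values of $k$ independently in dimension $n$. Whether all of $k=2,\dots,n+1$ can be controlled at once remains open.
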